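# Minimax Limits of Least Squares Approximation and Its Inputs in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares approximation (LSA) fits a sparse model from two inputs: the full-model estimate and its estimated covariance matrix. We ask how well any method can reproduce the oracle estimator from these inputs. The model is logistic regression with $n$ observations, $d$ sub-Gaussian predictors of unknown distribution, and a bounded number of nonzero coefficients of constant size, where $d\to\infty$ and $d=o(n)$. For well-conditioned designs, LSA with an adaptive LASSO penalty comes within $O_p(d/n)$ of the oracle. If $d\le n^{1-\epsilon}$ for some $\epsilon>0$, no function of the two inputs has a better worst-case rate, even when the true model is revealed. Over these designs, the oracle property is uniformly attainable from the inputs if and only if $d^2/n\to0$. In contrast, if the predictors have a density, adding the third derivative of the log-likelihood at its maximizer makes the oracle property attainable for every $d=o(n)$.

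**KEY WORDS:** Adaptive LASSO; Least Squares Approximation; Minimax Lower Bound; Oracle Property; Summary Statistics; Tensor Decomposition

## 1. INTRODUCTION

The LSA method of Wang and Leng (2007) replaces a loss function by a quadratic form built from the unpenalized estimate $\tilde\beta$ and its covariance estimate $\hat\Sigma$. For likelihood models of fixed dimension, adding an adaptive LASSO penalty (Zou, 2006) gives the oracle property. Thus two standard outputs of a single fit can stand in for the data. The same principle appears in subset screening (Lawless and Singhal, 1978), meta-analysis (Lin and Zeng, 2010), and distributed estimation (Zhu et al., 2021).

Leng and Li (2010) gave sufficient conditions under which LSA tolerates a diverging dimension. Classical likelihood approximations are also known to break down as the dimension grows. This has been shown for the maximum likelihood estimator (MLE; Portnoy, 1988; Sur and Candès, 2019), the Laplace approximation (Katsevich, 2023), and the likelihood ratio (Chardon et al., 2026). Such negative results concern particular procedures, whose defects can often be corrected. This suggests a different question: when LSA fails, is the method at fault, or is the information missing from $(\tilde\beta,\hat\Sigma)$?

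We answer this question for sparse logistic regression with an unknown sub-Gaussian design. The information is missing. LSA reproduces the oracle estimator with error $O_p(d/n)$, and no function of its inputs has a better worst-case rate. We prove this for well-conditioned designs when $d\le n^{1-\epsilon}$. With the true model given and collinearity allowed, we prove it for all $d=o(n)$. The inputs therefore stop supporting the oracle property when $d$ reaches the order $\sqrt n$, although the raw data support it for all well-conditioned designs with $d=o(n)$. If the predictors also have a density, one more derivative closes this gap.

The closest lower bounds known to us restrict the statistician in other ways. Li et al. (2022) studied linear models with marginal summaries and a proxy covariance matrix. Dexter et al. (2024) bounded the storage needed to approximate a logistic loss. Ghosh et al. (2026) treated rotation-invariant algorithms by averaging over rotations. We also average over a group, but impose neither invariance nor a storage limit on the estimator. We know of no earlier lower bound for arbitrary functions of $(\tilde\beta,\hat\Sigma)$ in this problem.

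Section 2 defines the estimators, and Section 3 states the results. Section 4 works out an example that underlies the lower bound. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. THE LEAST SQUARES APPROXIMATION AND ITS INPUTS

### 2.1. The Model and Notations

Let $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $1\le i\le n$, be independent copies of $(x,y)$, where
$$P(y=1\mid x)=\mu(x^\top\beta_0),\qquad \mu(t)=e^t/(1+e^t).$$
Write $w=\mu'$. Let $\tilde\beta$ minimize $\mathcal L_n(\beta)=\sum_i\{\log(1+e^{x_i^\top\beta})-y_ix_i^\top\beta\}$, and put
$$\hat\Omega=\hat\Sigma^{-1}=n^{-1}\sum_i w(x_i^\top\tilde\beta)x_ix_i^\top .$$
The true model is $\mathcal S=\{j:\beta_{0j}\ne0\}$. The oracle estimator $\tilde\beta_{\mathcal S}\in\mathbb R^d$ minimizes $\mathcal L_n$ over vectors supported on $\mathcal S$. A superscript $(\mathcal S)$ denotes a subvector or principal submatrix. We assume $d\to\infty$ and $d/n\to0$.

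### 2.2. The LSA Estimator

The LSA estimator $\hat\beta_\lambda$ minimizes
$$Q(\beta)=(\beta-\tilde\beta)^\top\hat\Omega(\beta-\tilde\beta)+\sum_j\lambda_j|\beta_j|. \tag{2.1}$$
Let $\hat\beta_{\mathcal S}$ minimize the quadratic term alone over vectors supported on $\mathcal S$.

### 2.3. Summary Estimators

A *summary estimator* $\check\beta$ is any measurable function of $(\tilde\beta,\hat\Omega,\mathcal S)$. If the MLE does not exist, the first two arguments are replaced by a fixed symbol. Supplying $\mathcal S$ only strengthens a lower bound.

We say that $\check\beta$ has the *oracle property* over a class of distributions if $\sqrt n\|\check\beta-\tilde\beta_{\mathcal S}\|\to_p0$ uniformly over that class.

## 3. THEORETICAL PROPERTIES

### 3.1. The Design Conditions

Let $\Gamma=\mathrm E(xx^\top)$ and fix a constant $K$.

**(C1)** $\Gamma$ is positive definite, and $\mathrm E\exp\{(v^\top x)^2/(K^2v^\top\Gamma v)\}\le2$ for all $v\ne0$.

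**(C2)** $1\le|\mathcal S|\le K$, and $K^{-1}\le|\beta_{0j}|\le K$ for $j\in\mathcal S$. The eigenvalues of $\Gamma^{(\mathcal S)}$ lie in $[K^{-1},K]$.

**(C3)** The eigenvalues of $\Gamma$ lie in $[K^{-1},K]$.

Let $\mathcal P_n^*$ be the class of distributions satisfying (C1) and (C2). Let $\mathcal P_n$ be the well-conditioned subclass that also satisfies (C3). Stochastic orders are uniform over the class named.

The likelihood is correctly specified, so the covariance assumption of Wang and Leng (2007) holds. By (C2), the difficulty below has nothing to do with weak signals.

### 3.2. The Minimax Rate

**Theorem 1.** (*Upper Bound*)

*(i) Over $\mathcal P_n^*$, $\|\hat\beta_{\mathcal S}-\tilde\beta_{\mathcal S}\|=O_p(d/n)$.*

*(ii) Let $\lambda_j=(d/n)\tilde\beta_j^{-2}$. Over $\mathcal P_n$, the support of $\hat\beta_\lambda$ is $\mathcal S$ with probability tending to one, and $\|\hat\beta_\lambda-\tilde\beta_{\mathcal S}\|=O_p(d/n)$.*

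Thus LSA selects the right model over $\mathcal P_n$ whenever $d=o(n)$, and an analyst with the raw data can refit to obtain the oracle exactly. Our main result shows that no processing of the summary can replace this refit.

**Theorem 2.** (*Lower Bound*) *There is an absolute constant $K_0$ such that the following hold for $K\ge K_0$, with infima taken over all summary estimators.*

*(i) For some $c>0$,*
$$\liminf_n\ \inf_{\check\beta}\ \sup_{\mathcal P_n^*}P\big(\|\check\beta-\tilde\beta_{\mathcal S}\|\ge c\,d/n\big)\ge1/2 .$$

*(ii) If $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then for some $c>0$,*
$$\liminf_n\ \inf_{\check\beta}\ \sup_{\mathcal P_n}P\big(\|\check\beta-\tilde\beta_{\mathcal S}\|\ge c\,d/n\big)\ge c .$$

*Both statements remain true when $x$ is required to have a Lebesgue density.*

Hence LSA is rate optimal among all methods that use its inputs. Since the oracle attains the optimal rate $n^{-1/2}$, the minimax rate for estimating $\beta_0$ from the summary is $n^{-1/2}+d/n$ in both settings.

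**Remark 1.** The proof allows $\check\beta$ to use, in addition, any statistic unchanged by invertible linear transformations of the predictors. Releasing the responses, fitted values, residuals, deviance, and hat matrix therefore does not improve the rate.

### 3.3. The Oracle Property

**Theorem 3.** (*Sharp Threshold*) *Let $K\ge K_0$. A summary estimator with the oracle property over $\mathcal P_n$ exists if and only if $d^2/n\to0$, and then LSA is such an estimator. If $d^2/n\to\infty$, no summary estimator is uniformly $\sqrt n$-consistent over $\mathcal P_n$.*

The summary has $d(d+3)/2$ free entries. It thus fails just when its length reaches the order of the sample size.

### 3.4. The Third Derivative

Define the tensor $\hat T=n^{-1}\sum_iw'(x_i^\top\tilde\beta)x_i^{\otimes3}$, and write $\hat T[h,h]=n^{-1}\sum_iw'(x_i^\top\tilde\beta)(x_i^\top h)^2x_i$. Let $\mathcal M$ be the model selected in Theorem 1(ii), and let $h=\tilde\beta-\hat\beta_{\mathcal M}$. Define $\hat\beta_+$ to vanish outside $\mathcal M$, with
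$$\hat\beta_+^{(\mathcal M)}=\hat\beta_{\mathcal M}^{(\mathcal M)}-\tfrac12\{\hat\Omega^{(\mathcal M)}\}^{-1}\hat T[h,h]^{(\mathcal M)} .$$
This correction is of the usual second-order type (Cordeiro and McCullagh, 1991).

**Theorem 4.** (*Three Derivatives Suffice*)

*(i) Over $\mathcal P_n$, $\|\hat\beta_+-\tilde\beta_{\mathcal S}\|=O_p\{(d/n)^{3/2}(\log n)^{1/2}\}$.*

*(ii) Suppose that $x$ has a Lebesgue density and $3d\le n\le d^2/6$. Almost surely, if the MLE exists, then $(\tilde\beta,\hat\Omega,\hat T)$ determines the entire function $\mathcal L_n$ up to an additive constant.*

*(iii) For every $d=o(n)$, some function of $(\tilde\beta,\hat\Omega,\hat T)$ has the oracle property over the members of $\mathcal P_n$ for which $x$ has a density.*

Two mechanisms overlap here. For small $d$, the cubic expansion is accurate. For large $d$, the tensor has enough entries to identify the design. Part (ii) rests on the identifiability theorem of Chiantini et al. (2017). Tensor decomposition was used to reconstruct data from neural network gradients by Wang et al. (2023).

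## 4. AN EXAMPLE

We give an analytic example; no simulations are reported.

**Example 1** (*The Base Design*). Split the $d$ coordinates into three blocks. Block $k$ consists of an intercept direction $f_k$ and $p_k$ further coordinates, where $p_3=q$ is fixed and $|p_1-p_2|\le1$.

Assign each observation to one of four equally likely groups. In group $k\le3$, let $x=2(f_k+\xi)$, where $\xi$ is standard normal on the further coordinates of block $k$. In group 4, let $x=0$. The coefficient vector is $\beta^*=(f_1+f_2+f_3)/2$. Then $\Gamma=I$, and (C1) holds with an absolute constant. Put
$$w_0=w(1),\qquad \kappa=w'(1)/w_0\ne0,\qquad \tau=\kappa d/(2nw_0).$$

Lemma 2 below implies that, for the first two intercepts, the full MLE differs from the oracle by $-\tau+o_p(d/n)$. The LSA fit of the true model differs from it by $+\tau+o_p(d/n)$. Averaging the two removes the leading error, so a bias calculation alone cannot prove Theorem 2.

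We instead observe this design through an unknown matrix $B$, so that the predictors are $B^\top x_i$. The summary becomes $(B^{-1}\tilde\beta,B^\top\hat\Omega B)$. It is unchanged when $B$ is replaced by $RB$, provided that
$$R\tilde\beta=\tilde\beta,\qquad R^\top\hat\Omega R=\hat\Omega. \tag{4.1}$$
We construct a data-dependent reflection $R$ that satisfies (4.1), preserves the true model, and moves the oracle by order $d/n$. The main work is to make $B$ and $RB$ comparably likely under a prior on well-conditioned matrices.

## 5. CONCLUDING REMARKS

Two limitations should be noted. First, we have not found the exact rate over $\mathcal P_n$ when $d=n^{1-o(1)}$. There the padding argument in the proof of Theorem 3 gives the lower bound $n^{-\epsilon}$ for every $\epsilon>0$, against the upper bound $d/n$. Our lower bounds also rely on the design distribution being unknown.

Secondly, Theorem 4(ii) is an identification result in exact arithmetic. We make no claim about its numerical stability or computational cost. The explicit estimator $\hat\beta_+$ has the oracle property over $\mathcal P_n$ when $d^3\log n=o(n^2)$, without a density assumption.

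## APPENDIX

Write $r=(d/n)^{1/2}$ and $\rho(t)=\min(t^2,|t|^3)$. Note that $n^{-1/2}=o(r)$. The letters $c$ and $C$ denote positive constants independent of $n$. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$.

**Lemma 1.** *Assume (C1) and (C2), and transform the predictors so that $\Gamma=I$. Let $d\le D=o(n)$ and $r_D=(D/n)^{1/2}$, and fix $C_1$. For large $n$, the following hold with probability at least $1-Ce^{-D}$.*

*(a) $\|n^{-1}\sum_ix_ix_i^\top-I\|\le Cr_D$.*

*(b) For all $\|v\|\le C_1r_D$,*
$$n^{-1}\sum_i\rho(x_i^\top v)\le Cr_D^3,\qquad \Big\|n^{-1}\sum_i\min(1,|x_i^\top v|)x_ix_i^\top\Big\|\le Cr_D .$$

*(c) $cI\preceq n^{-1}\ddot{\mathcal L}_n(\beta)\preceq I$ whenever $\|\beta-\beta_0\|\le1$. The MLE exists, and $\|\tilde\beta-\beta_0\|\le Cr_D$.*

*Proof.* The singular values of a matrix with $m$ independent isotropic sub-Gaussian rows lie within $C\sqrt d+t$ of $\sqrt m$, with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). This gives (a). A union bound over subsets $\mathcal I$ of the observations also gives, for all $\mathcal I$ and all unit vectors $v$,
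$$\sum_{i\in\mathcal I}(x_i^\top v)^2\le C\{D+|\mathcal I|\log(en/|\mathcal I|)\}. \tag{A.1}$$
Let $a_1\ge\dots\ge a_n$ be the ordered values of $|x_i^\top v|$. By (A.1), $n^{-1}\sum_{j\le D}a_j^2\le Cr_D$, and $a_j^2\le C\log(en/j)$ for $j>D$. Hence $n^{-1}\sum_{j>D}a_j^4\le C$. Splitting each sum at the $D$ largest values and applying Cauchy–Schwarz to the remainder proves (b).

For (c), note that $\|\beta_0\|\le C$. By (a), at most $Cn/m_0^2$ observations have $|x_i^\top\beta|>m_0$. For a large constant $m_0$, (A.1) shows that they contribute at most $n/4$ to $\sum_i(x_i^\top v)^2$. The Hessian bounds follow. The normalized score at $\beta_0$ is an average of centered sub-Gaussian vectors, so a net argument bounds its norm by $Cr_D$. Convexity completes the proof.

**Proof of Theorem 1.** Lemma 1(c), applied on the true model, gives $\tilde\beta_{\mathcal S}-\beta_0=O_p(n^{-1/2})$. Put $\tilde\eta_i=x_i^\top\tilde\beta$ and $\Delta_i=x_i^\top(\tilde\beta-\tilde\beta_{\mathcal S})$. Lemma 1(b) gives $n^{-1}\sum_i\rho(\Delta_i)=O_p(r^3)$.

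The $\mathcal S$-components of the score vanish at both $\tilde\beta$ and $\tilde\beta_{\mathcal S}$. Together with the normal equations for $\hat\beta_{\mathcal S}$, this yields
$$\hat\Omega^{(\mathcal S)}(\hat\beta_{\mathcal S}-\tilde\beta_{\mathcal S})^{(\mathcal S)}=n^{-1}\sum_ix_i^{(\mathcal S)}\phi_i,\qquad \phi_i=w(\tilde\eta_i)\Delta_i-\mu(\tilde\eta_i)+\mu(\tilde\eta_i-\Delta_i). \tag{A.2}$$
Since $|\phi_i|\le C\min(\Delta_i^2,|\Delta_i|)$, we have $|\phi_i|^{3/2}\le C\rho(\Delta_i)$. Hölder's inequality with exponents $3$ and $3/2$ bounds the right side of (A.2) by $O_p(r^2)$. Also $\hat\Omega^{(\mathcal S)}\succeq cI$ with probability tending to one. This proves (i).

For (ii), let $\bar\beta$ minimize (2.1) over vectors supported on $\mathcal S$. The following bounds hold with probability tending to one. For $j\in\mathcal S$ we have $\lambda_j\le Cr^2$. Hence $\bar\beta=\hat\beta_{\mathcal S}+O_p(r^2)$, and $\bar\beta$ has support $\mathcal S$. For all $j\notin\mathcal S$,
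$$\lambda_j\ge r^2/\|\tilde\beta-\beta_0\|^2\ge c,\qquad 2|\{\hat\Omega(\bar\beta-\tilde\beta)\}_j|\le Cr .$$
The optimality conditions for (2.1) therefore hold at $\bar\beta$, and $\hat\beta_\lambda=\bar\beta$. This completes the proof.

The next three lemmas concern the base design of Example 1. Put
$$H=\hat\Omega/w_0,\qquad \delta=\tilde\beta-\beta^*,\qquad U=-\dot{\mathcal L}_n(\beta^*)/(nw_0).$$
The matrix $H$ is block diagonal. For $k=1,2$, let $\Pi_k$ project onto the $p_k$ further coordinates of block $k$, and let $g_k=\Pi_kHf_k$. Let $\mathcal V$ be the span of $f_1$, $f_2$, and block 3.

**Lemma 2.** *We have $\|H-I\|=O_p(r)$. For $k=1,2$ and bounded nonrandom $v\in\mathcal V$,*
$$\|\Pi_k\delta\|^2=\tau/\kappa+o_p(r^2),\qquad g_k^\top\delta=2\tau+o_p(r^2),$$
$$v^\top(H\delta-U)=\tau v^\top(f_1+f_2)+o_p(r^2).$$

*Proof.* By Lemma 1(a,b), $\ddot{\mathcal L}_n(\beta)/(nw_0)=I+O_p(r)$ uniformly over $\|\beta-\beta^*\|\le Cr$. Hence $\delta=U+O_p(r^2)$, and in particular $f_k^\top\delta=o_p(r)$. Given the groups and responses, $\Pi_kU$ is spherical normal with coordinate variance $\{1+o_p(1)\}/(nw_0)$. This gives the expansion of $\|\Pi_k\delta\|^2$.

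Now let $\Delta_i=x_i^\top\delta$. The score equation gives
$$H\delta-U=(nw_0)^{-1}\sum_ix_i\{w(1+\Delta_i)\Delta_i-\mu(1+\Delta_i)+\mu(1)\}.$$
The expression in braces is $w'(1)\Delta_i^2/2+O\{\rho(\Delta_i)\}$. By Lemma 1, the $f_k$-coordinate is $\kappa\|\Pi_k\delta\|^2+o_p(r^2)$. Block 3 is a regression of fixed dimension and contributes $O_p(1/n)=o_p(r^2)$.

Finally, let $\bar x=n^{-1}\sum_ix_i$. In group $k$ we have $x_i^\top\Pi_k\delta=\Delta_i-2f_k^\top\delta$. Expanding $w(1+\Delta_i)$ and using Lemma 1 gives
$$g_k^\top\delta=2\bar x^\top\Pi_k\delta+2\kappa\|\Pi_k\delta\|^2+O_p(r^3).$$
Here $\|\Pi_k\bar x\|=O_p(r)$. Conditioning on the predictors gives $\bar x^\top\Pi_kU=O_p(rn^{-1/2})$. The first term is therefore $o_p(r^2)$, which completes the proof.

Call a bounded-in-probability statistic *stable* if it lies within $O_p(n^{-1/2})$ of a nonrandom sequence. The next proof uses the leave-one-out method, as in El Karoui et al. (2013).

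**Lemma 3.** *Let $d\le n^{1-\epsilon}$ and $f\in\{f_1,f_2\}$. For each fixed $j\ge0$, both $f^\top H^jf$ and $f^\top H^j\tilde\beta$ are stable.*

*Proof.* Take $D=\lceil n^{1-\epsilon}\rceil$ and $\ell=(D\log n)^{1/2}/n$. Then $\ell^2=o(1/n)$ and $\ell\sqrt D=o(1)$. All bounds below hold outside an event whose probability is at most any prescribed negative power of $n$.

Let $\tilde\beta_-$ and $H_-$ be computed without observation $n$, keeping the normalization $1/n$. Write $x=x_n$ and $u=\tilde\beta-\tilde\beta_-$. Lemma 1 gives $\|H_--I\|\le Cr_D$. We also have $\max_i\|x_i\|\le C\sqrt D$. For a vector $a$ computed from the first $n-1$ observations, $|x^\top a|\le C\|a\|\sqrt{\log n}$.

The score equations give $\bar Hu=sx$, where $|s|\le C/n$ and $\bar H$ is the leave-one-out Hessian averaged between the two fits. Thus $\|u\|\le C\sqrt D/n$. With $m=\max_{i<n}|x_i^\top u|$, we have $\|\bar H-H_-\|\le Cm$. Therefore
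$$\|u-sH_-^{-1}x\|\le Cm\sqrt D/n,\qquad m\le C\ell+CmD/n .$$
It follows that $m\le C\ell$ and $u=sH_-^{-1}x+O(\ell^2)$. Moreover,
$$N:=H-H_-=\frac1{nw_0}\Big\{\sum_{i<n}w'(x_i^\top\tilde\beta_-)(x_i^\top u)x_ix_i^\top+w(x^\top\tilde\beta)xx^\top\Big\}+O(\ell^2). \tag{A.3}$$

Let $\mathcal A=\{H_-^lf,\ H_-^l\tilde\beta_-:0\le l\le j\}$. By (A.3), $\|Na\|\le C\ell$ for $a\in\mathcal A$. Telescoping gives $\|(H^l-H_-^l)f\|\le C\ell$ for $l\le j$. Hence
$$|x^\top H^lf|\le2+Cr_D\sqrt{\log n}+C\ell\sqrt D\le3 .$$
By exchangeability, this bound holds for all observations simultaneously. Applied to the smaller sample, it gives $\max_{i<n}|x_i^\top H_-^lf|\le3$.

Now expand $f^\top H^jf$ and $f^\top H^j\tilde\beta_-$ in powers of $N$. Terms containing at least two factors $N$ are $O(\ell^2)$. A term containing one factor is $a^\top Nb$, with $a=H_-^lf$ and $b\in\mathcal A$. By (A.3), it equals
$$t^\top u+O(|x^\top a||x^\top b|/n+\ell^2),\qquad t=\frac1{nw_0}\sum_{i<n}w'(x_i^\top\tilde\beta_-)(x_i^\top a)(x_i^\top b)x_i .$$
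The bound on $\max_{i<n}|x_i^\top a|$ and Cauchy–Schwarz give $\|t\|\le C$. Also,
$$t^\top u=s\,t^\top H_-^{-1}x+O(\ell^2),\qquad f^\top H^ju=s\,f^\top H_-^{j-1}x+O(\ell^2).$$

Thus deleting observation $n$ changes either statistic by at most $Cn^{-1}\{1+\sum_z(x^\top z)^2\}$. The sum runs over a bounded number of bounded vectors $z$ that are independent of $x$.

Truncate the statistic at a large constant, and set it to zero when the MLE does not exist. Its mean squared change on deleting one observation is then $O(n^{-2})$. The inequality of Efron and Stein (1981) bounds its variance by $O(1/n)$, completing the proof.

For a plane $\mathcal E$, let $\tilde\beta_{\mathcal E}$ and $\hat\beta_{\mathcal E}$ be the likelihood and unpenalized LSA fits restricted to $\mathcal E$. *Case I* and *Case II* refer to the settings of Theorem 2(i) and 2(ii).

**Lemma 4.** *For a suitable fixed $q$, there are a nonrandom plane $\mathcal E\ni\beta^*$, a nonrandom symmetric matrix $F$ with eigenvalues in $[1/2,5]$, and a random matrix $R$ with the following properties.*

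*(a) With probability tending to one, (4.1) holds, $R^2=I$, $R\mathcal E=\mathcal E$, and $\|R\tilde\beta_{\mathcal E}-\tilde\beta_{\mathcal E}\|\ge cr^2$.*

*(b) The restriction of $R$ to $\mathcal E$ is within $o_p(1)$ of the orthogonal reflection fixing $\beta^*$, and $\|R\|=O_p(1)$.*

*(c) In Case I, $F=I$ and $R-I$ has rank one with range in $\mathcal E$. In Case II, $\|RFR^\top-F\|_F=O_p(d^{-1/2})$.*

*Proof.* *Step 1 (The Reflection).* Suppose that $v\in\mathcal V$ is nonrandom, that $\|v\|$ and $v^\top(f_1+f_2)$ converge to positive limits, and that $v^\top\beta^*\to0$. Put $\mathcal E=\mathrm{span}(\beta^*,v)$. Let $V_0$ be a $d\times q$ matrix whose columns sum to $v$.

From each column, subtract its $H$-orthogonal projection onto $\mathrm{span}(\hat\beta_{\mathcal E},\tilde\beta-\hat\beta_{\mathcal E})$. Call the resulting matrix $V$. When $V$ has full rank, define
$$R=I-2V(V^\top HV)^{-1}V^\top H .$$
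This involution satisfies (4.1) and fixes $\hat\beta_{\mathcal E}$.

The vector $\tilde\beta-\hat\beta_{\mathcal E}$ is $H$-orthogonal to $\mathcal E$. Hence $v^\circ=V\mathbf 1$ lies in $\mathcal E$, and $Rv^\circ=-v^\circ$. By Theorem 1(i), applied in coordinates adapted to $\mathcal E$, we have $\hat\beta_{\mathcal E}=\tilde\beta_{\mathcal E}+O_p(r^2)=\beta^*+o_p(1)$. It follows that $v^\circ=v+o_p(1)$. This proves $R\mathcal E=\mathcal E$ and (b).

The score equation on $\mathcal E$ gives $v^\top H(\tilde\beta_{\mathcal E}-\beta^*)=v^\top U+O_p(rn^{-1/2})$. Therefore, by Lemma 2,
$$v^{\circ\top}H(\hat\beta_{\mathcal E}-\tilde\beta_{\mathcal E})=v^\top H(\tilde\beta-\tilde\beta_{\mathcal E})+o_p(r^2)=\tau v^\top(f_1+f_2)+o_p(r^2).$$
On $\mathcal E$, the map $R$ is the $H$-orthogonal reflection along $v^\circ$. Since $v^{\circ\top}H\hat\beta_{\mathcal E}=0$, the last display proves the separation in (a).

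In Case I, take $q=1$ and $V_0=v=f_1-f_3$. The remaining steps construct $V_0$ and $F$ for Case II.

*Step 2 (A Linear System).* Fix an integer $J\ge1/\epsilon$, so that $r^J\le n^{-1/2}$. Put $q=2J$ and choose distinct $t_1,\dots,t_q\in[3,4]$. Consider the following $2q$ equations in the $2q$ unknowns $\nu_{lk}$:
$$\sum_{l=1}^q\frac{\nu_{lk}}{(t_l-k)^j}=0\quad(1\le j\le J,\ k=1,2),\qquad \sum_{k=1}^2\nu_{lk}\frac{t_l+k}{t_l-k}=1\quad(1\le l\le q). \tag{A.4}$$

The system is nonsingular. Indeed, a linear dependence among the left sides gives numbers $\varphi_l$ and polynomials $P_1,P_2$ of degree less than $J$ such that
$$\varphi_l=\frac{P_k(t_l)}{(t_l+k)(t_l-k)^{J-1}}\qquad\text{for all } l \text{ and } k=1,2 .$$
Cross-multiplication gives a polynomial of degree less than $2J$ with $2J$ roots, so the two rational functions coincide. Their denominators are coprime and have degree $J$. Hence $P_1=P_2=0$ and all $\varphi_l=0$.

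Let $\nu_{lk}$ solve (A.4). Summing the second set of equations and using the first with $j=1$ gives $\sum_{l,k}\nu_{lk}=q$.

*Step 3 (The Columns).* Let $H_k=\Pi_kH\Pi_k$, acting on the range of $\Pi_k$. Define
$$\zeta_{lk}=\{(t_l/k)I-H_k\}^{-1}g_k=\sum_{j=1}^J\frac{k^j(H_k-I)^{j-1}g_k}{(t_l-k)^j}+O_p(n^{-1/2}). \tag{A.5}$$
By (A.4), $\sum_l\nu_{lk}\zeta_{lk}=O_p(n^{-1/2})$. By definition,
$$H(f_k+\zeta_{lk})=\alpha_{lk}f_k+(t_l/k)\zeta_{lk},\qquad \alpha_{lk}=f_k^\top H(f_k+\zeta_{lk})=1+o_p(1). \tag{A.6}$$

Put $s_l=\sum_k\nu_{lk}(f_k+\zeta_{lk})$. Within block $k$, we have $\Pi_k=I-f_kf_k^\top$. Thus, by (A.5), each of $\alpha_{lk}$, $s_l^\top Hs_j$, and $s_l^\top H\delta$ is within $O_p(n^{-1/2})$ of a fixed polynomial in the statistics of Lemma 3. They are therefore stable. Let $\bar\alpha_{lk}$ and $G_{lj}$ be the medians of the first two.

Lemma 2 gives $\zeta_{lk}^\top H\delta=2\tau k/(t_l-k)+o_p(r^2)$. Hence, by Lemma 2 and (A.4),
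$$s_l^\top H\delta-\sum_k\nu_{lk}f_k^\top U=\tau\sum_k\nu_{lk}\frac{t_l+k}{t_l-k}+o_p(r^2)=\tau\{1+o_p(1)\}.$$
The left side is stable. Its median $b_l$ thus satisfies both $b_l/\tau\to1$ and $s_l^\top H\delta=b_l+O_p(n^{-1/2})$.

For a large constant $\omega$, choose nonrandom vectors $a_1,\dots,a_q$ in block 3 such that
$$a_l^\top a_j=\omega(b_l/\tau)1\{l=j\}-G_{lj},\qquad a_l^\top\beta^*=-b_l-\tfrac12\sum_k\nu_{lk}\bar\alpha_{lk}.$$
These equations prescribe the Gram matrix of $(a_1,\dots,a_q,f_3/2)$. It is positive definite for large $\omega$, and block 3 has dimension $q+1$, so the choice is possible.

Let $V_0$ have columns $s_l+a_l$, and put $v=\sum_l(\sum_k\nu_{lk}f_k+a_l)$. Then $V_0\mathbf 1=v+O_p(n^{-1/2})$. Alter one column by $O_p(n^{-1/2})$ to make this equality exact.

On block 3, we have $H=I+O_p(n^{-1/2})$ and $\delta=O_p(n^{-1/2})$. With $b=(b_1,\dots,b_q)^\top$, the following therefore hold up to errors $O_p(n^{-1/2})$:
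$$V_0^\top HV_0=\omega\,\mathrm{diag}(b/\tau),\qquad V_0^\top Hv=\omega b/\tau,\qquad V_0^\top H\beta^*=-b,\qquad V_0^\top H\tilde\beta=0. \tag{A.7}$$
In particular, $\|v\|^2\to q\omega$ and $v^\top\beta^*\to0$. Also $v^\top(f_1+f_2)=q$, so $v$ meets the requirements of Step 1.

Since $\hat\beta_{\mathcal E}\in\mathcal E$, (A.7) gives $V_0^\top H\hat\beta_{\mathcal E}=\theta b/\tau+O_p(n^{-1/2})$ for a scalar $\theta$. The coordinates of this vector sum to
$$v^\top H\hat\beta_{\mathcal E}=v^\top H\tilde\beta=O_p(n^{-1/2}).$$
Thus $\theta=O_p(n^{-1/2})$. Both $V_0^\top H\hat\beta_{\mathcal E}$ and $V_0^\top H(\tilde\beta-\hat\beta_{\mathcal E})$ are then $O_p(n^{-1/2})$. Moreover, $\|\tilde\beta-\hat\beta_{\mathcal E}\|\ge\|\Pi_1\delta\|\ge cr$ with probability tending to one. Consequently,
$$V-V_0=O_p(n^{-1/2}/r)=O_p(d^{-1/2}), \tag{A.8}$$
and $V$ has full rank with probability tending to one.

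*Step 4 (The Matrix $F$).* Let $Y$, $Y_1$, and $Z$ have respective columns
$$\sum_k\nu_{lk}f_k+a_l,\qquad \sum_k\nu_{lk}\bar\alpha_{lk}f_k+a_l,\qquad \sum_k\nu_{lk}\zeta_{lk}.$$
Put $\Lambda=\mathrm{diag}(t_l)$. By (A.6), up to errors $O_p(n^{-1/2})$,
$$V_0=Y+Z,\qquad HV_0=Y_1+(\Pi_1+\Pi_2/2)Z\Lambda,$$
$$\Lambda Y^\top Y_1=\Lambda V_0^\top HV_0-\Lambda Z^\top(\Pi_1+\Pi_2/2)Z\Lambda .$$
By (A.7), the nonrandom matrix $\Lambda Y^\top Y_1$ is therefore within $O(n^{-1/2})$ of its symmetric part $S_0$. Let $I_{\mathcal V}$ be the projection onto $\mathcal V$, and define
$$F=Y\Lambda S_0^{-1}\Lambda Y^\top+\{I_{\mathcal V}-Y_1(Y_1^\top Y_1)^{-1}Y_1^\top\}+\Pi_1+2\Pi_2 .$$
Since $Y_1-Y\to0$ and $Y^\top Y\to\omega I$, the eigenvalues of $F$ approach the set $\{1,2,t_1,\dots,t_q\}$. Also,
$$FHV_0=V_0\Lambda+O_p(n^{-1/2}).$$

Together with (A.7) and (A.8), this shows that $V(V^\top HV)^{-1}V^\top HF$ is within $O_p(d^{-1/2})$ in Frobenius norm of the symmetric matrix
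$$V_0\,\mathrm{diag}\{t_l\tau/(\omega b_l)\}\,V_0^\top .$$
Hence $\|RF-FR^\top\|_F=O_p(d^{-1/2})$. Finally, $RFR^\top-F=(RF-FR^\top)R^\top$, which proves (c).

**Proof of Theorem 2.** *Step 1 (The Prior).* Choose a nonrandom $B_0$ with $B_0B_0^\top=F$ that maps $e_1$ to a multiple of $\beta^*$ and $\mathrm{span}(e_1,e_2)$ onto $\mathcal E$. Independently of the base sample, draw
$$B=B_0\begin{pmatrix}A&AW\\0&M\end{pmatrix},$$
where $A$, $W$, and $M$ are independent and distributed as follows.

- The $2\times2$ matrix $A$ is $A_0$ multiplied on the right by a $45^\circ$ rotation. Here $A_0$ is uniform on the union of the Frobenius balls of radius $1/10$ about $I$ and $\mathrm{diag}(1,-1)$.
- The entries of $W$ are independent $N(0,\sigma^2)$. Take $\sigma^2=n$ in Case I and $\sigma^2=1/d$ in Case II.
- In Case I, $M=I$. In Case II, $M=\Psi^{1/2}O$. Here $O$ is an independent Haar orthogonal matrix, and $m\Psi$ is standard Wishart with $m=4(d-2)$ degrees of freedom.

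Observe $(B^\top x_i,y_i)$. Given $B$, this is a logistic sample with coefficient vector $B^{-1}\beta^*$. Its true model is $\{1,2\}$, and (C1) and (C2) hold with an absolute constant.

In Case II, with probability tending to one, $\|W\|\le2$ and the singular values of $M$ lie in $[1/3,2]$. Then (C3) also holds with an absolute constant.

*Step 2 (Comparing $B$ and $RB$).* Condition on the base sample. The matrix $\bar R=B_0^{-1}RB_0$ is block upper triangular, with blocks $R_{11}$, $R_{12}$, and $R_{22}$.

In Case I, Lemma 4 gives $R_{22}=I$, $\|R_{12}\|_F=O_p(1)$, and $R_{11}\to_p\mathrm{diag}(1,-1)$.

In Case II, it gives $\|\bar R\bar R^\top-I\|_F=O_p(d^{-1/2})$. Reading off the blocks,
$$\|R_{22}R_{22}^\top-I\|_F+\|R_{12}\|_F=O_p(d^{-1/2}).$$
The block $R_{11}$ is asymptotically orthogonal, has determinant $-1$, and asymptotically fixes $e_1$. Again $R_{11}\to_p\mathrm{diag}(1,-1)$.

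The matrix $RB$ has the same form as $B$, with parameters
$$A'=R_{11}A,\qquad M'=R_{22}M,\qquad W'=W+A'^{-1}R_{12}M .$$
The total variation distance between the laws of $A'$ and $A$ is $o_p(1)$.

Given $A'$, the Kullback–Leibler divergence of the law of $(M',W')$ from that of $(M,W)$ is at most
$$Cd\,\|R_{22}R_{22}^\top-I\|_F^2+C\sigma^{-2}\|R_{12}\|_F^2, \tag{A.9}$$
with probability tending to one. To see this in Case II, note that $M'$ and $M$ are invariant in law under right rotations. Their divergence is therefore the Wishart divergence
$$\tfrac m2\{\mathrm{tr}(R_{22}R_{22}^\top)-(d-2)-\log\det(R_{22}R_{22}^\top)\}.$$
This is bounded by the first term of (A.9). The second term bounds the Gaussian shift divergence, because $\mathrm E(MM^\top)=I$.

Let $\mathrm{TV}$ be the total variation distance between the conditional laws of $B$ and $RB$. In Case I, (A.9) is $o_p(1)$, so $\mathrm{TV}=o_p(1)$ by Pinsker's inequality. In Case II, (A.9) is $O_p(1)$. Two laws with divergence $\mathrm{KL}$ have total variation distance at most $1-e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Hence, for some $c>0$, we have $\mathrm{TV}\le1-c$ with probability at least $1/2$ for large $n$.

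*Step 3 (The Error).* By (4.1), the matrices $B$ and $RB$ produce the same summary. Their oracle estimators are $B^{-1}\tilde\beta_{\mathcal E}$ and $B^{-1}R\tilde\beta_{\mathcal E}$. These are at least $cr^2$ apart, by Lemma 4(a) and the boundedness of $B_0$ and $A$.

Let $\mathcal F$ be the set of $B$ for which a given summary estimator misses its oracle by at least $cr^2/2$. At least one of $B$ and $RB$ belongs to $\mathcal F$. Thus
$$P(B\in\mathcal F\mid\text{base sample})\ge(1-\mathrm{TV})/2 .$$
Average over the base sample. In Case II, discard the $o(1)$ prior mass outside $\mathcal P_n$. This proves both bounds. Remark 1 follows because invariant statistics do not depend on $B$.

*Step 4 (Densities).* Add independent $N(0,\varsigma^2I)$ noise to the base predictors, and generate the responses from the perturbed logistic model. For fixed $n$, couple the samples so that their responses agree with probability tending to one as $\varsigma\to0$.

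Define $R$ from the original $V_0$ and the perturbed fits. The exact identities in Lemma 4 hold by construction. Its bounds persist by continuity if $\varsigma=\varsigma_n$ is sufficiently small. Steps 1–3 now apply, conditionally on both samples, after enlarging $K_0$. This completes the proof.

**Proof of Theorem 3.** If $d^2/n\to0$, Theorem 1(ii) gives the oracle property.

For the converse, we pad a smaller design. Apply the Case II construction to the first $d'=\min(d,\lfloor n^{2/3}\rfloor)$ coordinates. Let the remaining predictors be independent $N(0,4)$ variables in group 4 and zero in the other groups, with zero coefficients. Extend $B$ and $R$ by the identity.

The loss separates, and the added block of the summary does not depend on $B$. The preceding proof therefore gives error at least $cd'/n$ with probability at least $c$ over $\mathcal P_n$.

If $d^2/n\not\to0$, then $d'/\sqrt n$ is bounded away from zero along a subsequence. This excludes the oracle property. If $d^2/n\to\infty$, then $d'/\sqrt n\to\infty$. Since the oracle is $\sqrt n$-consistent, this excludes $\sqrt n$-consistency of $\check\beta$. This completes the proof.

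**Proof of Theorem 4.** For (i), work on the event $\mathcal M=\mathcal S$. In (A.2),
$$\phi_i=\tfrac12w'(\tilde\eta_i)\Delta_i^2+O\{\rho(\Delta_i)\}.$$
Theorem 1(i) and Lemma 1(a) give $n^{-1}\sum_i|(x_i^\top h)^2-\Delta_i^2|=O_p(r^3)$. Also $\max_i\|x_i^{(\mathcal S)}\|=O_p(\sqrt{\log n})$. Substitution into (A.2) proves (i).

For (ii), put $u_i=w'(\tilde\eta_i)^{1/3}x_i$, so that $n\hat T=\sum_iu_i^{\otimes3}$. We first show that $(u_1,\dots,u_n)$ almost surely avoids any fixed Lebesgue null set.

Fix the responses. Replacing $x_i$ by $(2y_i-1)x_i$, we may take every $y_i=1$ without changing $\mathcal L_n$ or $u_i$. Let $\mathcal O$ be the set of design matrices $X$ with a unique MLE. It consists of the matrices of rank $d$ whose rows satisfy a linear relation with all coefficients positive. The set $\mathcal O$ is open, and $\tilde\beta$ is real analytic on it.

The set $\mathcal O$ is also connected. It is obtained by positive row scaling from the rank-$d$ matrices whose rows sum to zero. Those form a connected set because $n-1>d$.

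Let $\psi(t)=3w'(t)+tw''(t)$, and let a subscript $i$ denote evaluation at $\tilde\eta_i$. Consider a point at which every $w_i'$ and $\psi_i$ is nonzero. Suppose that an infinitesimal change in $X$ leaves every $u_i$ fixed. Then
$$\mathrm dx_i=-\frac{w_i''}{3w_i'}\,x_i\,\mathrm d\tilde\eta_i,\qquad \mathrm d\tilde\eta_i=\frac{3w_i'}{\psi_i}\,x_i^\top\mathrm d\tilde\beta .$$
Differentiating the score equation $\sum_i(1-\mu_i)x_i=0$ gives $\Xi\,\mathrm d\tilde\beta=0$, where
$$\Xi=\sum_i\frac{(1-\mu_i)w_i''+3w_iw_i'}{\psi_i}\,x_ix_i^\top .$$
Hence $X\mapsto(u_i)$ is a local diffeomorphism wherever the analytic function $\det(\Xi)\prod_iw_i'\psi_i^{d+1}$ is nonzero.

This function is not identically zero. Since $n\ge3d$, we can choose a design having, for each $j$, one row $-e_j$ and $n_j\ge2$ rows $e_j$. Then $\tilde\beta_j=\log n_j$. At $t=\log n_j$, we have $w'\neq0$ and
$$\psi=w\{3(1-2\mu)+t(1-6w)\}\ne0,$$
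because $t$ is irrational while $\mu\ne1/2$ and $w$ are rational. The matrix $\Xi$ is diagonal, with nonzero entries $3(n_j+1)ww'/\psi$.

By connectedness, the analytic function vanishes only on a null subset of $\mathcal O$. Preimages of null sets under $X\mapsto(u_i)$ are therefore null, as claimed.

Chiantini et al. (2017, Theorem 1.1) proved that a general sum of $n$ cubes in $d$ variables has a unique decomposition whenever $n<(d+1)(d+2)/6$, except for $(d,n)=(6,9)$. Here "general" means outside a proper algebraic subset. Our conditions imply $d\ge18$, so the exception does not arise. Consequently, $\hat T$ almost surely determines the real vectors $u_i$ up to order.

The matrices $u_iu_i^\top$ are also almost surely linearly independent, since $n\le d(d+1)/2$. Thus $\hat\Omega$ determines the coefficients in
$$n\hat\Omega=\sum_i\gamma_iu_iu_i^\top,\qquad \gamma_i^3=\frac{w_i^3}{(w_i')^2}=\frac{w_i}{1-4w_i}.$$
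These give $w_i$, then $|w_i'|$, and then $x_i$ up to sign. Since $w$ is even, we recover $\ddot{\mathcal L}_n(\beta)$ for every $\beta$. The condition $\dot{\mathcal L}_n(\tilde\beta)=0$ then determines $\mathcal L_n$ up to a constant. This proves (ii).

For (iii), use $\hat\beta_+$ when $d^2<6n$. By (i), its distance from the oracle is $O_p(n^{-3/4}\sqrt{\log n})$. Otherwise, recover $\mathcal L_n$ by (ii) and minimize it over $\mathcal M$. By Theorem 1(ii), the result equals the oracle with probability tending to one. This completes the proof.

## REFERENCES

Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026), "Beyond modern asymptotics for log-likelihood ratios in logistic regression," arXiv:2608.02507.

Chiantini, L., Ottaviani, G., and Vannieuwenhoven, N. (2017), "On generic identifiability of symmetric tensors of subgeneric rank," *Transactions of the American Mathematical Society*, 369, 4021–4042.

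Cordeiro, G. M. and McCullagh, P. (1991), "Bias correction in generalized linear models," *Journal of the Royal Statistical Society, Series B*, 53, 629–643.

Dexter, G., Drineas, P., and Khanna, R. (2024), "The space complexity of approximating logistic loss," arXiv:2412.02639.

Efron, B. and Stein, C. (1981), "The jackknife estimate of variance," *The Annals of Statistics*, 9, 586–596.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013), "On robust regression with high-dimensional predictors," *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

Ghosh, A., Yu, B., Warmuth, M. K., and Bartlett, P. (2026), "Hard labels sampled from sparse targets mislead rotation invariant algorithms," arXiv:2603.20967.

Katsevich, A. (2023), "The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment," arXiv:2306.07262.

Lawless, J. F. and Singhal, K. (1978), "Efficient screening of nonnormal regression models," *Biometrics*, 34, 318–327.

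Leng, C. and Li, B. (2010), "Least squares approximation with a diverging number of parameters," *Statistics and Probability Letters*, 80, 254–261.

Li, S., Cai, T. T., and Li, H. (2022), "Estimation and inference with proxy data and its genetic applications," arXiv:2201.03727.

Lin, D. Y. and Zeng, D. (2010), "On the relative efficiency of using summary statistics versus individual-level data in meta-analysis," *Biometrika*, 97, 321–332.

Portnoy, S. (1988), "Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity," *The Annals of Statistics*, 16, 356–366.

Sur, P. and Candès, E. J. (2019), "A modern maximum-likelihood theory for high-dimensional logistic regression," *Proceedings of the National Academy of Sciences*, 116, 14516–14525.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vershynin, R. (2012), "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 210–268.

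Wang, H. and Leng, C. (2007), "Unified LASSO estimation by least squares approximation," *Journal of the American Statistical Association*, 102, 1039–1048.

Wang, Z., Lee, J. D., and Lei, Q. (2023), "Reconstructing training data from model gradient, provably," *AISTATS 2023*.

Zhu, X., Li, F., and Wang, H. (2021), "Least-square approximation for a distributed system," *Journal of Computational and Graphical Statistics*, 30, 1004–1018.

Zou, H. (2006), "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, 101, 1418–1429.
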